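# Sharp Thresholds for Private Function Computation in Correlated Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several databases hold correlated public attributes $X_i$ and share no key. Each sends one response to a decoder, which has side information $Y$ and computes a function $F$. We ask when they can leak as little about a private attribute $S$ as one database holding all the data. The bounds of Yachongka and Chou leave this open, and we establish three exact thresholds. First, for a lossless sum of two attributes over a prime field and almost every source, the centralized leakage is attainable if and only if $H(F|Y)\le H(X_1|F,S,Y)$. The Körner–Marton rates are then necessary and sufficient to attain it. Second, for two scalar Gaussian attributes, a linear target, and every distortion up to an explicit level, we give a necessary and sufficient condition on the covariances. Third, consider two scalar Gaussian attributes, both correlated with $S$, and no side information. The least leakage per unit of distortion reduction equals its centralized value for every square-integrable target if and only if the two attributes are more correlated with each other than either is with $S$.

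## I. Introduction

Records about the same individuals are often split among several databases (DBs). A user who needs a joint function of these records must collect responses that were prepared separately. Such responses can reveal more about sensitive attributes than the function itself does. For instance, the difference of two measurements may be independent of a sensitive attribute even though each measurement is correlated with it.

Yachongka and Chou [1] formulate this problem by extending the utility–privacy model of [2], [3] to distributed DBs. They determine the trade-off among communication, leakage, and distortion for one DB and for mutually independent DBs. Their Gaussian results concern one DB. For correlated DBs they give an inner bound based on local test channels and an outer bound whose least leakage is that of a centralized DB. These bounds do not decide the basic question: when does distributing the data cost privacy?

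We answer this question for sums of discrete attributes and for pairs of Gaussian attributes, under the conditions listed in Section I-B. Correlation between the DBs can take the place of a shared key, even when the correlated data are themselves sensitive. It does so exactly when it passes a threshold set by the private attribute.

### A. Related Work

*1) Function Computation with Communication Constraints Only:* Körner and Marton [4] showed that a common linear code computes a modulo sum at rate $H(F)$ per encoder. This is optimal for symmetric binary sources but not for all sources; see [5], [6]. Lattice versions for Gaussian sources appear in [7], and bounds within a constant gap appear in [8].

*2) Function Computation with Communication and Privacy Constraints:* With enough shared randomness, any finite function can be computed from simultaneous messages that reveal nothing else [9]. Rate bounds for parties connected by secure links are derived in [10], [11]. Without such resources, inner and outer bounds for correlated sources are given in [12]–[14]. For a single DB, the least leakage per unit of utility is studied in [15].

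*3) Most Related Literature:* Apart from [1], the closest result is that of Tyagi, Narayan, and Gupta [16]. They characterize secure computability by comparing the entropy of the function with a secret-key capacity. Their terminals hear one another and hide the function from an eavesdropper. Here the DBs hear nothing, and the party that must learn $F$ is also the party from which $S$ is hidden.

### B. Main Challenges and Contributions

*1) Main Challenges:* A matching converse must show that the Körner–Marton rates are necessary, which is false without a privacy constraint. We show that centralized leakage forces any $\kappa-1$ of the $\kappa$ responses to be nearly independent of the function. This resembles the independence of links from inputs in [10], but we derive it from a strong data processing inequality in the spirit of [17], [18]. The required rates must then fit into the entropy that the private attribute leaves in the data.

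For the third threshold, the DBs must compute arbitrary functions although every informative scalar statistic of their data leaks. We construct tags that the decoder can match across DBs and that are almost independent of $S$. The construction combines products over rows with a central limit step of the kind used in [19]. The tags then replace the shared randomness in a protocol modeled on [9]. Matching records by their correlation is familiar from database alignment [20].

*2) Main Contributions:*

- For finite sources satisfying a regularity condition, we give a new outer bound for any function and any number of DBs. For sums over $\mathbb F_p$, it yields the exact condition for centralized leakage and the exact rates at that leakage. This holds for two DBs, and for $\kappa$ symmetric DBs when $p\nmid\kappa$ (Theorems 1–3).
- For two DBs with scalar Gaussian public attributes and a linear target, we characterize when centralized leakage is attainable at each distortion $D\le D_0$, where $D_0$ is explicit. The private attribute and side information may be vectors (Theorem 4).
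- For such DBs without side information, both correlated with $S$, we find the exact correlation threshold above which distribution does not increase the leakage per unit of utility of any square-integrable target (Theorem 5). A corollary treats linear targets for any number of DBs that observe one latent variable.

Section II states the problem. Sections III and IV present the lossless and lossy results, and Section V concludes. Proofs are in the appendices.

## II. Problem Statement

*Notation:* Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$. We write $X=(X_1,\dots,X_\kappa)$ and $X_{-i}=(X_j)_{j\ne i}$, and similarly for $M$.

We use the model of [1] with $\kappa\ge2$ DBs. The rows of $(X^n,S^n,Y^n)$ are i.i.d. Here $X_i$ is the public attribute of DB $i$, $S$ collects all private attributes, and $Y$ is the decoder's side information. The target is $F=f(X,Y)$, applied row by row.

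**Definition 1.** A scheme consists of stochastic encoders $X_i^n\mapsto M_i$, with finite alphabets $\mathcal M_i$ and independent local randomness, and a decoder $(M,Y^n)\mapsto\hat F^n$. Its rates are $\frac1n\log|\mathcal M_i|$. Its leakage rate and, for real-valued $F$, its distortion are
$$\ell=\tfrac1n I(S^n;M|Y^n),\qquad d=\tfrac1n\mathbb E\|F^n-\hat F^n\|^2 .$$
A *centralized* scheme has one encoder, which observes all of $X^n$.

**Definition 2.** In the lossless case, $((R_i)_i,L)$ is achievable if there are schemes with $n\to\infty$ and $\mathbb P[\hat F^n\ne F^n]\to0$ whose rates and leakage rates are asymptotically at most $R_i$ and $L$. The infimum of achievable $L$ is $L^*$.

By Fano's inequality, $L^*\ge L_{\rm c}\triangleq I(S;F|Y)$. We call $L_{\rm c}$ the centralized leakage. When $F$ is a function of $X$, a centralized DB attains it by sending $F^n$.

**Definition 3.** In the lossy case, $L^*(D)$ is the infimum of $\limsup\ell$ over sequences of schemes, of any rates, with $\limsup d\le D$. With $D_{\max}=\mathbb E\,\mathrm{Var}[F|Y]$, the *price of utility* is
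$$\lambda^*=\inf\frac{\ell}{D_{\max}-d},$$
taken over all schemes with $d<D_{\max}$. The same quantities for centralized schemes are $L_{\rm c}(D)$ and $\lambda_{\rm c}$.

Clearly $L^*(D)\ge L_{\rm c}(D)$ and $\lambda^*\ge\lambda_{\rm c}$. By time sharing, $L^*(\cdot)$ is convex, and $-\lambda^*$ is its left slope at $D_{\max}$.

## III. Distributed Lossless Function Computation

Alphabets in this section are finite unless stated otherwise. Define
$$\delta\triangleq(\kappa-1)H(F|Y)-H(X|F,S,Y).$$
Then
$$L_{\rm c}+\delta=\kappa H(F|Y)-H(X|S,Y).\tag{1}$$

**Definition 4.** The source is *regular* if, for each $i$, every real function $\psi(X_{-i})$ with $\mathbb E[\psi|F,S,Y]=\mathbb E[\psi|F,Y]$ almost surely is almost surely constant.

**Lemma 1.** Let $X_i\in\mathbb F_p$ with $p$ prime, and let $F=\sum_iX_i$.

(a) If $\kappa=2$ and $|\mathcal S|\ge2$, Lebesgue-almost every $P_{XSY}$ is regular.

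(b) For any $\kappa$, the source is regular if $P_{XY}$ has full support and $S$ is generated from $X$ by a channel with linearly independent rows.

*Proof.* See Appendix B.

Part (b) covers the case in which each DB has its own private attribute, obtained from its public attribute by an invertible channel matrix.

**Theorem 1 (Outer bound).** For any $f$ and any regular source, there is a constant $c<\infty$ such that every achievable tuple satisfies
$$R_i\ge H(F|Y)-c\,(L-L_{\rm c})\quad\text{for all }i,\qquad L-L_{\rm c}\ge\frac{\delta^+}{1+\kappa c}.$$

*Proof.* See Appendices A and B.

For a subspace $\mathcal B\subseteq\mathbb F_p^\kappa$, let $X_{\mathcal B}=(b^{\mathsf T}X)_{b\in\mathcal B}$. Call the source *symmetric* if $H(X_{\mathcal B}|S,Y)$ is unchanged when the coordinates of $\mathcal B$ are permuted. This holds, for example, if $S=(S_1,\dots,S_\kappa)$ and the pairs $(X_i,S_i)$ are exchangeable given $Y$.

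**Theorem 2 (Inner bound).** Let $X_i\in\mathbb F_p$ and $F=\sum_iX_i$. The variables $S$ and $Y$ may be finite or real vectors. Then $R_i=H(F|Y)$ for all $i$ is achievable with
$$L=\max_{\mathcal B}\big\{\dim(\mathcal B)\,H(F|Y)-H(X_{\mathcal B}|S,Y)\big\}.$$
This maximum equals $L_{\rm c}+\delta^+$ if $\kappa=2$, or if the source is symmetric and $p\nmid\kappa$.

*Proof.* We use the code of [4] and bound its leakage by a collision argument, as in privacy amplification [21]. See Appendix C.

The two bounds meet at the centralized leakage.

**Theorem 3 (Threshold for sums).** Let $F=\sum_iX_i$ over $\mathbb F_p$, and let the source be regular. Assume that $\kappa=2$, or that the source is symmetric and $p\nmid\kappa$. Then $L^*=L_{\rm c}$ if and only if
$$(\kappa-1)H(F|Y)\le H(X|F,S,Y).\tag{2}$$
Under (2), the tuple $((R_i)_i,L_{\rm c})$ is achievable if and only if $R_i\ge H(F|Y)$ for every $i$.

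*Proof.* Theorems 1 and 2 give $\delta^+/(1+\kappa c)\le L^*-L_{\rm c}\le\delta^+$, and their rate conditions coincide at $L=L_{\rm c}$. ∎

For $\kappa=2$, the right side of (2) is $H(X_1|F,S,Y)$.

**Example 1.** Let $X_1$ be a uniform bit. Let $X_2$ and $S$ be independent noisy copies of it, with crossover probabilities $\alpha,\beta\in(0,\frac12)$, and let $Y$ be constant. The source is regular, and (2) reads $\alpha\le\beta$. Since $\delta$ is continuous, each side of the threshold contains an open set of sources.

**Example 2.** Under the hypotheses of Theorem 3, suppose that $H(F|Y)>0$. Any point of the inner bound [1, Th. 5], with auxiliary variables $U_i$ and $Q$, satisfies
$$H(F|Y)\le\sum_iI(X_i;U_i|Q)\le\kappa c\,(L-L_{\rm c})$$
by (9) below. That bound therefore misses $L^*$ whenever (2) holds. The outer bound [1, Th. 6] contains a point with $L=L_{\rm c}$, so it misses $L^*$ whenever (2) fails.

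## IV. Distributed Lossy Function Computation for Gaussian Sources

**Setup 1.** There are two DBs with scalar public attributes. The vector $(X_1,X_2,S,Y)$ is centered Gaussian with nonsingular covariance. The dimensions of $S$ and $Y$ are arbitrary.

### A. Attaining the Centralized Leakage

Let $F=w^{\mathsf T}X+w_Y^{\mathsf T}Y$ with $w\neq0$. Put $\Sigma=\mathrm{Cov}[X|Y]$ and $G=\Sigma-\mathrm{Cov}[X|S,Y]$, so that $D_{\max}=w^{\mathsf T}\Sigma w$. Define
$$\gamma(D)=\min\Big\{u^{\mathsf T}Gu:\ u^{\mathsf T}\Sigma u\le1,\ \ w^{\mathsf T}\Sigma u\ge\sqrt{D_{\max}-D}\Big\}.\tag{3}$$
Among the minimizers of $v^{\mathsf T}Gv$ subject to $w^{\mathsf T}\Sigma v=1$, let $v$ have the least $v^{\mathsf T}\Sigma v$. Set
$$D_0=D_{\max}-\frac1{v^{\mathsf T}\Sigma v}.$$

By the Cauchy–Schwarz inequality, $D_0\ge0$, with equality only if $w$ is an eigenvector of $\Sigma^{-1}G$. If $S$ is scalar, as in the Gaussian setups of [1], and $I(S;X|F,Y)>0$, then $v^{\mathsf T}Gv=0$. In that case $[0,D_0]$ contains every distortion at which a centralized DB must leak.

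The next lemma is a routine extension of [1, Ths. 3 and 4].

**Lemma 2.** For $0\le D<D_{\max}$, we have $L_{\rm c}(D)=-\frac12\log(1-\gamma(D))$. For $D\le D_0$, the minimizer $u$ in (3) is unique and satisfies $u^{\mathsf T}\Sigma u=1$.

*Proof.* See Appendix D.

**Theorem 4 (Variance threshold).** In Setup 1, let $F$ be linear and $0\le D\le D_0$. Let $u$ be the minimizer in (3), and let $U=u_1X_1+u_2X_2$. Then $L^*(D)=L_{\rm c}(D)$ if and only if $u_1u_2=0$, or $I(S;X|U,Y)=0$, or
$$\mathrm{Var}[U|Y]\le\mathrm{Var}[u_1X_1|U,S,Y].\tag{4}$$
Whenever $u_1u_2\ne0$, we also have
$$L^*(D)-L_{\rm c}(D)\le\frac12\log^+\frac{\mathrm{Var}[U|Y]}{\mathrm{Var}[u_1X_1|U,S,Y]}.\tag{5}$$

*Proof.* Achievability applies Theorem 2 to finely quantized attributes. For the converse, an optimal scheme must nearly reveal $U$, and we apply the argument of Theorem 1 to a noisy version of $U$. See Appendix E.

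The first two alternatives are degenerate. In the first, only one DB needs to respond. In the second, revealing both attributes leaks no more than revealing $U$.

### B. The Price of Utility

Now assume that there is no side information. Let $\rho$ be the correlation coefficient of $X_1$ and $X_2$. The correlation of $X_i$ with the private attribute is
$$a_i=\sqrt{\mathrm{Var}\,\mathbb E[X_i|S]\,/\,\mathrm{Var}\,X_i}.$$

**Theorem 5 (Correlation threshold).** Consider Setup 1 without side information, with $a_1,a_2>0$.

(a) If $|\rho|>\max\{a_1,a_2\}$, then $\lambda^*=\lambda_{\rm c}$ for every nonconstant square-integrable target $F=f(X_1,X_2)$.

(b) If $|\rho|\le\max\{a_1,a_2\}$, then $\lambda^*>\lambda_{\rm c}$ for every linear target $F=w^{\mathsf T}X$, apart from at most three directions $w$.

(c) If $S$ is scalar and $F$ is linear and not a multiple of $\mathbb E[S|X]$, then $\lambda_{\rm c}=0$, and $\lambda^*=0$ if and only if $|\rho|>\max\{a_1,a_2\}$.

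*Proof.* See Appendix F for (a), and Appendix G for (b) and (c).

The threshold does not involve how well the two attributes jointly predict $S$. Part (a) concerns the slope at $D_{\max}$: its scheme computes the target on a small fraction of the rows and spends the others on tags.

**Example 3.** Let $X_1,X_2,S$ have unit variance, with $\mathbb E[X_iS]=a\in(0,1)$ and $2a^2-1<\rho<1$. Let $F=X_1-X_2$. Since $F$ is independent of $S$, a centralized DB leaks nothing at any distortion. Two DBs have three regimes:

- If $\rho\ge(3+2a^2)/5$, then $L^*(D)=0$ for all $D\ge0$. Here (4) reads $2(1-\rho)\le\frac{1+\rho}2-a^2$.
- If $\rho<(3+2a^2)/5$ and $|\rho|>a$, then $L^*(0)>0$ but $\lambda^*=0$.
- If $|\rho|\le a$, then $\lambda^*>0$, so the leakage is at least proportional to the reduction in distortion.

**Corollary 1.** Let $X_i=\Theta+N_i$ for $1\le i\le\kappa$, and let $S=\Theta+N_0$. The summands are independent nondegenerate Gaussians with $\mathrm{Var}\,N_i=\sigma_i^2$, and there is no side information. For $F=\sum_iw_iX_i$ with $w\ne0$, we have $\lambda^*=0$ if and only if there are DBs $i,j$ with
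$$\sigma_i<\sigma_0,\qquad\sigma_j<\sigma_0,\qquad w_i\sigma_i^2\ne w_j\sigma_j^2.$$

*Proof.* See Appendix G.

## V. Concluding Remarks

We have found exact conditions under which correlated DBs without a key match the privacy of a centralized DB. The conditions cover sums of regular discrete sources and pairs of Gaussian attributes, within the ranges stated in Theorems 3–5.

We have not determined the full capacity region, which contains the general Körner–Marton problem as a special case. The exact excess leakage when (2) or (4) fails also remains open, as do Theorem 4 for $D>D_0$ and Theorem 5 with side information. In the middle regime of Example 3, we have not characterized when a positive reduction in distortion is possible at exactly zero leakage rate.

## Appendix A: Converse Lemmas

In the next lemma the source is finite or as in Setup 1. In the Gaussian case, entropies of public attributes are differential. Define
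$$C=H(X|S,Y)-\sum_iH(X_i|X_{-i},S,Y).$$

**Lemma 3.** Let $V^n$ be generated from $(X^n,Y^n)$ by a memoryless channel with independent noise. Suppose that a scheme satisfies
$$I(V^n;M_{-i}|Y^n)\le c\,I(S^n;M_{-i}|V^n,Y^n)\quad\text{for all }i.\tag{6}$$
Put $\epsilon=\frac1nI(X^n;V^n|M,Y^n)$ and $\tau=\ell-I(S;V|Y)+\epsilon$. Then
$$I(V^n;M_{-i}|Y^n)\le nc\tau,\tag{7}$$
$$\ell+C\ge\sum_iI(S,X_{-i};V|Y)-\kappa(\epsilon+c\tau).\tag{8}$$

*Proof.* We suppress the superscript $n$ and the conditioning on $Y^n$. Let $Z_i=(S,X_{-i})$. Since $V$ depends on the other variables only through $(X,Y)$,
$$I(S;V|M)\le I(Z_i;V|M)\le n\epsilon.$$
Hence $I(S;M|V)=I(S;M)+I(S;V|M)-I(S;V)\le n\tau$, and (6) gives (7).

The encoders use independent randomness, so
$$I(X;M)=H(M)-\sum_iH(M_i|X_i)\ge\sum_i\big[H(M_i|M_{-i})-H(M_i|X_i)\big].$$
The chain rule gives $H(X|M,S)\ge\sum_iH(X_i|M,Z_i)$. Therefore
$$I(X;M|S)\le nC+\sum_iI(X_i;M|Z_i)=nC+\sum_i\big[H(M_i|M_{-i},Z_i)-H(M_i|X_i)\big],$$
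where the equality uses the Markov chain $M_{-i}-Z_i-X_i$. Since $I(S;M)=I(X;M)-I(X;M|S)$, subtraction yields
$$n\ell+nC\ge\sum_iI(Z_i;M_i|M_{-i}).$$
Finally, by the Markov chain $M_{-i}-Z_i-V$,
$$I(Z_i;M_i|M_{-i})\ge I(Z_i;V|M_{-i})-I(Z_i;V|M)\ge I(Z_i;V)-I(V;M_{-i})-n\epsilon.$$
Together with (7), this proves (8). ∎

The next two lemmas establish (6) for every scheme.

**Lemma 4.** For a regular finite source there is $c<\infty$ such that, for every $i$ and every finite $U$ with $U-X_{-i}-(X,S,Y)$,
$$I(F;U|Y)\le I(X_{-i};U)\le c\,I(S;U|F,Y).\tag{9}$$
With this $c$, every scheme satisfies (6) for $V=F$.

*Proof.* The first inequality in (9) is data processing. For the second, let $\psi_u(x_{-i})=P(x_{-i}|u)/P(x_{-i})$. It takes values in $[0,K]$, where $1/K$ is the least positive value of $P(x_{-i})$. Bounding divergence by $\chi^2$-divergence gives
$$I(X_{-i};U)\le\sum_uP(u)\,\mathrm{Var}\,\psi_u.$$
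Let $\alpha_u=\mathbb E[\psi_u|F,S,Y]$ and $\beta_u=\mathbb E[\psi_u|F,Y]$. The second derivative of $x\log x$ is at least $1/K$ on $(0,K]$, so
$$I(S;U|F,Y)=\sum_uP(u)\,\mathbb E\Big[\alpha_u\log\frac{\alpha_u}{\beta_u}-\alpha_u+\beta_u\Big]\ge\frac1{2K}\sum_uP(u)\,\mathbb E(\alpha_u-\beta_u)^2.$$
By regularity, the linear map $\psi\mapsto\alpha-\beta$ vanishes only on constants. The space is finite-dimensional, so $\mathbb E(\alpha-\beta)^2\ge\mu\,\mathrm{Var}\,\psi$ for some $\mu>0$. This proves (9), with $c$ the maximum of $2K/\mu$ over $i$.

For (6), put $U_t=(M_{-i},F^{t-1},S^{t-1},Y^{n\setminus t})$, which satisfies the required Markov chain in row $t$. Let
$$I_1=\sum_tI(F_t;U_t|Y_t),\qquad I_2=\sum_tI(S_t;U_t|F_t,Y_t).$$
The chain rule gives $I(F^n;M_{-i}|Y^n)\le I_1$ and $I_1+I_2=I(F^n,S^n;M_{-i}|Y^n)$. Thus $I_2\le I(S^n;M_{-i}|F^n,Y^n)$. By (9), $I_1\le cI_2$, and (6) follows. ∎

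**Lemma 5.** Let $(T,V,S,Y)$ be jointly Gaussian, with $T$ scalar and $I(T;S|V,Y)>0$. If a finite $J$ is generated from $T^n$, then
$$I(V^n;J|Y^n)\le c\,I(S^n;J|V^n,Y^n),\qquad c=\frac{\mathrm{Var}[T|Y]-\mathrm{Var}[T|V,Y]}{\mathrm{Var}[T|V,Y]-\mathrm{Var}[T|V,S,Y]}.$$

*Proof.* Let $T_1=\mathbb E[T|V,S,Y]$ and $T_0=\mathbb E[T|V,Y]$. Given $Y$, these are sufficient statistics for $T$, so
$$I(T_0^n;J|Y^n)=I(V^n;J|Y^n),\qquad nr\triangleq I(T_1^n;J|Y^n)=I(V^n,S^n;J|Y^n).$$
Given $Y^n$, we have the Markov chain $J-T_1^n-T_0^n$. The squared conditional correlation of $T_0$ and $T_1$ is $\eta=c/(1+c)$. The conditional entropy power inequality [22, Ch. 2] and Jensen's inequality give
$$I(T_0^n;J|Y^n)\le-\tfrac n2\log\big(1-\eta+\eta e^{-2r}\big)\le\eta\,nr.$$
Rearranging proves the claim. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 1

*Lemma 1(a).* After denominators are cleared, the equation in Definition 4 is a linear system in the $p$ values of $\psi(X_2)$. Its coefficients are polynomials in $P_{XSY}$, and constants always solve it.

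Take $X$ uniform, $Y$ independent of $X$, and $S=\mathbf 1\{X_1=0\}$. The equation for $F=z$ and $S=1$ says that $\psi(z)=\mathbb E\psi$, so the system has rank $p-1$. Some minor of order $p-1$ is therefore not identically zero on the simplex, and so it is nonzero almost everywhere. The same argument applies to $\psi(X_1)$.

*Lemma 1(b).* Fix $z$ and $y$, and let $\beta=\mathbb E[\psi|F=z,Y=y]$. The equation says that
$$\sum_{x:f(x)=z}P(x,y)\,(\psi(x_{-i})-\beta)\,P(s|x)=0\quad\text{for all }s.$$
Linear independence gives $\psi(x_{-i})=\beta$ whenever $f(x)=z$. Every $x_{-i}$ extends to such an $x$. ∎

*Theorem 1.* Apply Lemmas 3 and 4 with $V=F$. By Fano's inequality $\epsilon\to0$, so $\tau\le L-L_{\rm c}+o(1)$. From (7),
$$\log|\mathcal M_i|\ge I(F^n;M_i|M_{-i},Y^n)\ge n\big[H(F|Y)-c\tau-\epsilon\big],$$
which is the rate bound.

Next, $H(F|S,X_{-i},Y)\le H(X_i|S,X_{-i},Y)$. With (1), this gives
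$$\sum_iI(S,X_{-i};F|Y)-C\ge\kappa H(F|Y)-H(X|S,Y)=L_{\rm c}+\delta.$$
Hence (8) yields $L\ge L_{\rm c}+\delta-\kappa c(L-L_{\rm c})$. Since also $L\ge L_{\rm c}$, the leakage bound follows. ∎

## Appendix C: Proof of Theorem 2

*Coding scheme.* Fix $R>H(F|Y)$ and $k=\lceil nR/\log p\rceil$. Let $A$ be a uniformly random $k\times n$ matrix over $\mathbb F_p$, and let $M_i=AX_i^n$. The decoder knows $\sum_iM_i=AF^n$. It looks for a matching sequence among those whose conditional probability given $Y^n$ is at least $e^{-nR'}$, where $H(F|Y)<R'<R$. By the law of large numbers and the union bound, the average error probability vanishes.

*Analysis of leakage rate.* View $X^n$ as an $n\times\kappa$ matrix. Let $E=(S^n,Y^n)$, and let $X'$ be a conditionally independent copy of $X^n$ given $E$. If $X'-X^n$ has kernel $\mathcal B$, then $X'_{\mathcal B}=X^n_{\mathcal B}$, and $AX'=AX^n$ holds with probability $p^{-k(\kappa-\dim\mathcal B)}$ over $A$. By Jensen's inequality,
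$$H(M|E,A)=-\mathbb E\log\mathbb P[AX'=AX^n|X^n,E,A]\ge-\mathbb E\log\sum_{\mathcal B}p^{-k(\kappa-\dim\mathcal B)}P(X_{\mathcal B}^n|E).$$
Since $H(M)\le\kappa k\log p$, we obtain
$$I(S^n;M|Y^n,A)\le\mathbb E\log\sum_{\mathcal B}p^{k\dim\mathcal B}P(X^n_{\mathcal B}|E).$$
There are finitely many $\mathcal B$. By the law of large numbers in $L^1$, the right side divided by $n$ tends to $\max_{\mathcal B}\{R\dim\mathcal B-H(X_{\mathcal B}|S,Y)\}$. A fraction $1-o(1)$ of the matrices have vanishing error, so one of them meets this leakage bound up to $o(1)$. Now let $R\downarrow H(F|Y)$.

*Evaluation of the maximum.* Let $\Phi(\mathcal B)$ be the expression maximized in Theorem 2. Submodularity of entropy gives
$$\Phi(\mathcal B+\mathcal B')+\Phi(\mathcal B\cap\mathcal B')\ge\Phi(\mathcal B)+\Phi(\mathcal B').$$
Hence there is a unique largest maximizer $\mathcal B^*$. Let $\mathbf 1$ be the all-ones vector. Since $\Phi(\{0\})=0$ and $\Phi(\langle\mathbf 1\rangle)=L_{\rm c}\ge0$, the same inequality shows that $\mathbf 1\in\mathcal B^*$. By (1), $\Phi(\mathbb F_p^\kappa)=L_{\rm c}+\delta$. This settles the case $\kappa=2$.

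In the symmetric case, $\mathcal B^*$ is invariant under permutations. If it contains a vector $b$ with $b_i\ne b_j$, it contains $e_i-e_j$, and hence every vector with coordinate sum zero. When $p\nmid\kappa$, these vectors and $\mathbf 1$ span $\mathbb F_p^\kappa$. So $\mathcal B^*$ is either $\langle\mathbf 1\rangle$ or $\mathbb F_p^\kappa$. ∎

## Appendix D: Proof of Lemma 2

Let $\bar X=X-\mathbb E[X|Y]$ and $\bar S=S-\mathbb E[S|Y]$. Let $\Sigma_S=\mathbb E[\bar S\bar S^{\mathsf T}]$ and $\Sigma_{SX}=\mathbb E[\bar S\bar X^{\mathsf T}]$, so that $G=\Sigma_{SX}^{\mathsf T}\Sigma_S^{-1}\Sigma_{SX}$.

Consider any scheme, centralized or distributed, with $d<D_{\max}$. Let $W_t$ be $\mathbb E[w^{\mathsf T}\bar X_t|M,Y^n]$, multiplied by a common positive factor so that $\sum_t\mathbb EW_t^2=n$. Define $\hat u=\Sigma^{-1}\frac1n\sum_t\mathbb E[\bar X_tW_t]$. Direct computation gives
$$\frac1n\sum_t\mathbb E(W_t-\hat u^{\mathsf T}\bar X_t)^2=1-\hat u^{\mathsf T}\Sigma\hat u,\qquad w^{\mathsf T}\Sigma\hat u\ge\sqrt{D_{\max}-d}.\tag{10}$$
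The residual $\bar S_t-\Sigma_{SX}\Sigma^{-1}\bar X_t$ is independent of $(M,Y^n)$. Thus $b\triangleq\frac1n\sum_t\mathbb E[\bar S_tW_t]=\Sigma_{SX}\hat u$, and the vectors $\bar S_t-bW_t$ have average covariance $\Sigma_S-bb^{\mathsf T}$. The maximum entropy bound on $h(S^n|M,Y^n)$ yields
$$\ell\ge-\tfrac12\log(1-\hat u^{\mathsf T}G\hat u).\tag{11}$$
Equations (10) and (11), with compactness, prove the lower bound on $L_{\rm c}(D)$. For achievability, a centralized DB sends a fine quantization of $u^{\mathsf T}X+N$, where $N$ is independent Gaussian noise of variance $1-u^{\mathsf T}\Sigma u$.

Now let $D\le D_0$, and suppose that a minimizer in (3) has $u^{\mathsf T}\Sigma u<1$. By convexity, it remains a minimizer when the constraint $u^{\mathsf T}\Sigma u\le1$ is removed. Then $u'=u/(w^{\mathsf T}\Sigma u)$ minimizes $u'^{\mathsf T}Gu'$ subject to $w^{\mathsf T}\Sigma u'=1$, and
$$u'^{\mathsf T}\Sigma u'<\frac1{D_{\max}-D}\le v^{\mathsf T}\Sigma v.$$
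This contradicts the choice of $v$. The minimizers therefore form a convex subset of the curve $u^{\mathsf T}\Sigma u=1$, so there is only one. ∎

## Appendix E: Proof of Theorem 4

By Lemma 2, $\mathrm{Var}[U|Y]=1$ and $L_{\rm c}(D)=I(S;U|Y)$. The linear estimate of $F$ from $(U,Y)$ has distortion at most $D$. Write $\tilde X_i=u_iX_i$.

*Achievability.* If $u_1u_2=0$, one DB sends a fine quantization of $U$. If $I(S;X|U,Y)=0$, both DBs send fine quantizations of their attributes. In either case the leakage rate is at most $I(S;U|Y)$. It remains to prove (5), which implies that (4) is sufficient.

Fix an integer $m\ge1$ and a step $\Delta>0$. DB 1 draws $N$ uniformly from $\{1,\dots,m\}$. Let
$$Q_1=\lfloor\tilde X_1/\Delta\rfloor+N,\qquad Q_2=\lfloor\tilde X_2/\Delta\rfloor,\qquad Z=Q_1+Q_2.$$
Then $|\Delta Z-U|\le(m+2)\Delta$. Also $Z=\lfloor U/\Delta\rfloor+N-K$, where $K\in\{0,1\}$ is a function of $X$. Since $N-K$ takes at most $m+1$ values,
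$$I(S;Z|Y)\le I(S;U|Y)+H(N-K)-H(N)\le I(S;U|Y)+\log(1+1/m).$$
Apply the maximum entropy bound to $Z$ plus an independent uniform variable on $[0,1]$. As $\Delta\to0$, this gives
$$H(Z|Y)\le h(U|Y)-\log\Delta+o(1).$$
Each quantization cell has area $\Delta^2$, so
$$H(Q_1,Q_2|S,Y)\ge h(\tilde X|S,Y)-2\log\Delta.$$

Apply Theorem 2 to the residues of $Q_1$ and $Q_2$ modulo an odd prime $p$, represented in $(-p/2,p/2)$. Reduction modulo $p$ does not increase $H(Z|Y)$ or $I(S;Z|Y)$. By Fatou's lemma, the lower limit as $p\to\infty$ of the joint entropy of the residues given $(S,Y)$ is at least $H(Q_1,Q_2|S,Y)$. By (1), the leakage rate is therefore asymptotically at most
$$\max\big\{I(S;Z|Y),\ 2H(Z|Y)-H(Q_1,Q_2|S,Y)\big\}.$$

The decoder obtains the residue of $Z$, which tends to $Z$ in $L^2$ as $p\to\infty$. For fixed $p$ the residue is bounded, so block errors add vanishing distortion. Let $n\to\infty$, $p\to\infty$, $\Delta\to0$, and $m\to\infty$, in this order. The decoder recovers $U$ with vanishing mean squared error. Since $h(\tilde X|S,Y)=h(U|S,Y)+h(\tilde X_1|U,S,Y)$, the limiting leakage rate is at most
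$$I(S;U|Y)+\big[h(U|Y)-h(\tilde X_1|U,S,Y)\big]^+.$$
This is (5).

*Converse.* Suppose that $u_1u_2\ne0$, $I(S;X|U,Y)>0$, and $L^*(D)=L_{\rm c}(D)$. A diagonal argument gives schemes with $\limsup d\le D$ and $\ell\to I(S;U|Y)$. By (10) and (11), every limit point of their vectors $\hat u$ is a minimizer in (3). Hence $\hat u\to u$. Since $u^{\mathsf T}\Sigma u=1$, (10) shows that the per-row mean squared error $\sigma^2$ of estimating $U^n$ from $(M,Y^n)$ tends to zero.

Fix $s>0$, and let $V$ be $U$ plus independent Gaussian noise of variance $s$. In Lemma 3,
$$\epsilon\le\tfrac12\log(1+\sigma^2/s)\to0.$$
Each pair $(X_j,U)$ determines $X$, so $I(X_j;S|U,Y)>0$ for $j=1,2$. By Lemma 5 and continuity in $s$, (6) holds with one constant $c$ for all sufficiently small $s$.

Take the limit in (8) along the schemes, and then let $s\to0$. In this limit $\tau\to0$, so
$$I(S;U|Y)+C\ge\sum_{i=1}^2I(S,X_{-i};U|Y)=2h(U|Y)-\sum_{i=1}^2h(\tilde X_i|\tilde X_{-i},S,Y).$$
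The constant $C$ is unchanged when $X$ is replaced by $\tilde X$. Therefore
$$I(S;U|Y)\ge2h(U|Y)-h(\tilde X|S,Y)=I(S;U|Y)+h(U|Y)-h(\tilde X_1|U,S,Y).$$
This is (4). ∎

## Appendix F: Proof of Theorem 5(a)

Normalize $\mathrm{Var}\,X_i=1$, and change a sign if necessary so that $\rho>a\triangleq\max\{a_1,a_2\}$.

### A. Private Tags

**Lemma 6.** For every $\epsilon>0$, the DBs can use finitely many rows to generate local finite-valued tags $T_1,T_2$ with the following properties.

1. The mutual information between $(T_1,T_2)$ and all private attributes of these rows is at most $\epsilon$.
2. Some test accepts with probability at least $1-\epsilon$ under $P_{T_1T_2}$, and with probability at most $\epsilon$ under $P_{T_1}P_{T_2}$.

*Proof.* Arrange $km$ rows in $m$ groups of $k$, and let $\mathbf S$ denote their private attributes. DB $i$ computes
$$\xi_i=\frac1{\sqrt m}\sum_{j=1}^m\prod_{t=1}^kX_{i,j,t}$$
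and draws $B_i\in\{-1,1\}$ with conditional mean $\sin\xi_i$.

Let $\xi'$ be a conditionally independent copy of $\xi=(\xi_1,\xi_2)$ given $\mathbf S$. Then $(\xi,\xi')$ is a normalized sum of $m$ i.i.d. centered vectors. For fixed $k$, as $m\to\infty$, it converges in law to a Gaussian vector $(\zeta,\zeta')$ with unit variances and
$$\mathbb E[\zeta_1\zeta_2]=\rho^k,\qquad|\mathbb E[\zeta_i\zeta'_j]|=\big|\mathbb E\big[\mathbb E[X_i|S]\,\mathbb E[X_j|S]\big]\big|^k\le a^{2k}.$$
It follows that $\mathbb EB_i\to0$ and
$$\beta\triangleq\mathrm{Cov}(B_1,B_2)\to e^{-1}\sinh(\rho^k)\in[\rho^k/e,\ 0.44].$$
In particular, each value of $(B_1,B_2)$ has probability at least $1/8$ for large $m$.

Let $g$ be one of the three functions $\sin x_1$, $\sin x_2$, and $\sin x_1\sin x_2$. Since $g$ is bounded and continuous,
$$\mathrm{Var}\,\mathbb E[g(\xi)|\mathbf S]=\mathrm{Cov}(g(\xi),g(\xi'))\to\mathrm{Cov}(g(\zeta),g(\zeta')).$$
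We use the standard Gaussian interpolation identity. For a centered Gaussian vector $Z$ with covariance $K$, an independent copy $\tilde Z$, and smooth $\varphi_1,\varphi_2$ with bounded derivatives,
$$\mathrm{Cov}(\varphi_1(Z),\varphi_2(Z))=\int_0^1\mathbb E\Big[\nabla\varphi_1(Z)^{\mathsf T}K\,\nabla\varphi_2\big(\theta Z+\sqrt{1-\theta^2}\,\tilde Z\big)\Big]d\theta.$$
The partial derivatives of $g$ are bounded by $1$, so $\mathrm{Cov}(g(\zeta),g(\zeta'))\le4a^{2k}$.

The three functions $\mathbb E[g(\xi)|\mathbf S]$ are the conditional means of $B_1$, $B_2$, and $B_1B_2$. The $\chi^2$ bound and Parseval's identity on $\{-1,1\}^2$ give
$$I(\mathbf S;B_1,B_2)\le8\sum_b\mathrm{Var}\,P(b|\mathbf S)=2\sum_g\mathrm{Var}\,\mathbb E[g(\xi)|\mathbf S].$$
Consequently,
$$\limsup_{m\to\infty}\frac{I(\mathbf S;B_1,B_2)}{\beta^2}\le24e^2\Big(\frac a\rho\Big)^{2k}.\tag{12}$$

Let $T_i$ consist of $N=\lceil64/(\epsilon\beta^2)\rceil$ copies of $B_i$, generated on disjoint rows. The test accepts if the average of $(B_1-\mathbb EB_1)(B_2-\mathbb EB_2)$ exceeds $\beta/2$. Each term is at most $4$ in absolute value, so Chebyshev's inequality bounds both error probabilities by $64/(N\beta^2)\le\epsilon$. The total leakage is
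$$N\,I(\mathbf S;B_1,B_2)\le\Big(\frac{64}\epsilon+1\Big)\frac{I(\mathbf S;B_1,B_2)}{\beta^2}.$$
By (12), this is at most $\epsilon$ if $k$ and then $m$ are large enough. ∎

### B. Computing with Tags

Reserve one row, called row $0$. Let $A_i$ be generated locally from $X_{i,0}$, with $A_1$ in a finite set $\mathcal A$. Let $O=o(A_1,A_2)\in\mathbb Z_q$ be any function with $\mathrm{Var}\,\mathbb E[F_0|O]>0$.

On other rows, generate $J=q|\mathcal A|$ independent tag pairs $(T_1^{x,z},T_2^{x,z})$ from Lemma 6, indexed by $(x,z)\in\mathcal A\times\mathbb Z_q$.

- DB 1 sends the single tag $T_1^{A_1,0}$.
- DB 2 attaches the label $o(x,A_2)+z$ to $T_2^{x,z}$. It sends the $J$ labeled tags in uniformly random order, without their indices.
- The decoder applies the test to find the matching tag and reads its label.

The label read is $O$ with probability at least $1-J\epsilon$.

Whatever the value of $A_2$, each label occurs exactly $|\mathcal A|$ times. The tag pairs are i.i.d. and independent of row $0$. Given row $0$ and $(A_1,A_2)$, the law of $M$ therefore depends only on $O$. Writing $S_{\rm tag}$ for the private attributes of the tag rows, we get
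$$I(S^n;M)=I(S_0;M)+I(S_{\rm tag};M|S_0)\le I(S_0;O)+J\epsilon.$$
The last step uses that $M$ is a function of the tags and of variables independent of the tag rows.

On row $0$, the decoder outputs $\mathbb E[F_0|O]$ evaluated at the label it read. On the other rows it outputs $\mathbb EF$. As $\epsilon\to0$, we have $n(D_{\max}-d)\to\mathrm{Var}\,\mathbb E[F_0|O]$. Dropping the row index,
$$\lambda^*\le\frac{I(S;O)}{\mathrm{Var}\,\mathbb E[F|O]}.\tag{13}$$

### C. Comparison with Centralized Schemes

Inequality (13) extends to any finite-valued $O$ generated from $X$ by a kernel $P(o|x)$. Replace the kernel by its conditional expectation given the cell of a finite product partition. The new kernel has the form treated above: $A_1$ is the cell of $X_1$, and $A_2$ is the cell of $X_2$ together with a uniform random number. As the partitions are refined, the kernels converge in $L^2$. The numerator and denominator of (13) then converge too.

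For any centralized scheme, $M-X_t-S_t$ is a Markov chain. Applying (13) to each row gives
$$I(S^n;M)\ge\sum_tI(S_t;M)\ge\lambda^*\sum_t\mathrm{Var}\,\mathbb E[F_t|M]\ge\lambda^*\,n(D_{\max}-d).$$
Thus $\lambda_{\rm c}\ge\lambda^*$. ∎

## Appendix G: Proofs of Theorem 5(b), (c) and Corollary 1

For a linear form $Z$ in the Gaussian variables of one row, define $\Gamma(Z)=\mathbb E\|\mathbb E[Z^n|M]\|^2$. Then $\sqrt\Gamma$ is a seminorm, $\Gamma(Z)=\Gamma(\mathbb E[Z|X])$, and $n(D_{\max}-d)\le\Gamma(F)$. The maximum entropy bound gives
$$\Gamma(Z)\le2\,\mathrm{Var}(Z)\,I(Z^n;M).\tag{14}$$
Below, $K$ denotes finite positive constants that depend only on the source and the target.

Let $X_i'$ be a noisy copy of $X_i$ with correlation $a_i$, obtained by adding independent Gaussian noise. Up to scaling, $(X_i,X_i')$ has the same law as $(X_i,\mathbb E[X_i|S])$. Hence $I(X_i'^n;M_i)\le I(S^n;M_i)$. Data processing also gives $I(X_i'^n;M_{-i}|M_i)\le I(X_i^n;M_{-i})$. Applying (14) to $X_i'$, we obtain
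$$\Gamma(X_i)\le K\big[I(S^n;M_i)+I(X_i^n;M_{-i})\big].\tag{15}$$

*Theorem 5(b) and (c).* Assume without loss of generality that $|\rho|\le a_2$. As an observation of $X_2$, the variable $X_1$ is then a stochastically degraded version of $S$. Thus $I(X_1^n;M_2)\le I(S^n;M_2)$, and (15) becomes
$$\Gamma(X_1)\le K\big[I(S^n;M_1)+I(S^n;M_2)\big].\tag{16}$$
We may replace $S$ by the sufficient statistic $\mathbb E[X|S]$, which has dimension one or two. This changes neither the leakage nor the $a_i$.

*Dimension one.* The form $\mathbb E[S|X]$ is not a multiple of $X_1$. Otherwise $0<a_2=|\rho|a_1<|\rho|$, contrary to our assumption. So $X_1$ and $\mathbb E[S|X]$ span all linear targets. By (14) and (16), $\Gamma(F)\le K\,I(S^n;M)$, and hence $\lambda^*>0$.

Now suppose that $F$ is not a multiple of $\mathbb E[S|X]$. For any value of $\rho$, it is then correlated with a linear form in $X$ that is independent of $S$. A centralized DB can send the sign of this form, so $\lambda_{\rm c}=0$. This proves (b) in dimension one and, together with (a), proves (c).

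*Dimension two.* The map $Z\mapsto\mathbb E[Z|X]$ is a bijection from linear forms in $S$ to linear forms in $X$. Choose independent standard Gaussian coordinates $(S',S'')$ of $S$ with $\mathbb E[S''|X]=\beta F$ and $\beta\ne0$.

Let $U$ be a nonzero linear form in $X$ that is uncorrelated with $S'$. It is correlated with $S''$, and hence with $F$. If a centralized DB releases $U$ plus Gaussian noise and reduces the distortion by $g$, it leaks $-\frac12\log(1-\beta^2g)$. Quantizing finely and letting the noise grow gives $\lambda_{\rm c}\le\beta^2/2$.

For a distributed scheme, put $E=I(S'^n;M|S''^n)$. By (14),
$$I(S^n;M)\ge\tfrac{\beta^2}2\,\Gamma(F)+E.\tag{17}$$
Exclude the directions of $w$ for which $S'$ is uncorrelated with $X_1$, or $S'$ is uncorrelated with $X_2$, or $\mathbb E[S'|X]$ is a multiple of $X_1$. Each condition removes one direction.

Apply Lemma 5 with $(X_i,S'',S')$ in the roles of $(T,V,S)$. It gives $I(S^n;M_i)\le KE$ for $i=1,2$. So $\Gamma(X_1)\le KE$ by (16). Since $S'$ and $S''$ are independent, we also have
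$$\Gamma(\mathbb E[S'|X])\le2I(S'^n;M)\le2E.$$
These two forms span all linear targets, so $\Gamma(F)\le KE$. Now (17) gives $\lambda^*\ge\beta^2/2+1/K>\lambda_{\rm c}$. ∎

*Corollary 1.* Let $r_i$ be the correlation of $\Theta+N_i$ with $\Theta$. Suppose that the stated pair $i,j$ exists. The correlation $r_ir_j$ of $X_i$ and $X_j$ exceeds both $a_i=r_ir_0$ and $a_j=r_jr_0$. Moreover, $X_i-X_j$ is independent of $S$, and its covariance with $F$ is $w_i\sigma_i^2-w_j\sigma_j^2\ne0$. Theorem 5(c), applied to these two DBs and the target $\mathbb E[F|X_i,X_j]$, gives $\lambda^*=0$.

Suppose instead that no such pair exists. If $\sigma_i\ge\sigma_0$, then $X_i$ is a stochastically degraded version of $S$ as an observation of $X_{-i}$. So (15) gives $\Gamma(X_i)\le K\,I(S^n;M)$. By (14), the same bound holds for $\mathbb E[S|X]$, which is a nonzero multiple of $\sum_iX_i/\sigma_i^2$. Since $w_i\sigma_i^2$ is constant on $\{i:\sigma_i<\sigma_0\}$, the target lies in the span of these forms. Therefore $\lambda^*>0$. ∎

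## References

[1] V. Yachongka and R. A. Chou, "Privacy-constrained function computation in distributed databases," arXiv:2610.41034, 2026.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

[3] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility-privacy tradeoffs in databases: An information-theoretic approach," *IEEE Trans. Inf. Forensics Secur.*, vol. 8, no. 6, 2013.

[4] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[5] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[6] C. Nair and Y. N. Wang, "On optimal weighted-sum rates for the modulo sum problem," in *Proc. IEEE ISIT*, 2020.

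[7] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[8] A. B. Wagner, "On distributed compression of linear functions," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[9] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. ACM STOC*, 1994.

[10] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[11] D. Data, B. K. Dey, M. Mishra, and V. M. Prabhakaran, "How to securely compute the modulo-two sum of binary sources," arXiv:1405.2555, 2014.

[12] W. Tu and L. Lai, "On function computation with privacy and secrecy constraints," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

[13] O. Günlü, "Function computation under privacy, secrecy, distortion, and communication constraints," *Entropy*, vol. 24, no. 1, 2022.

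[14] R. A. Chou and J. Kliewer, "Function computation without secure links: Information and leakage rates," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, 2025.

[15] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.

[16] H. Tyagi, P. Narayan, and P. Gupta, "When is a function securely computable?" *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[17] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[18] E. Erkip and T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

[19] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.

[20] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," in *Proc. IEEE ISIT*, 2018.

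[21] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.
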